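\documentclass[onecolumn,pra,12pt,tightenlines,aps]{revtex4-2}
\usepackage{amsmath,amssymb,amsthm,mathtools,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\Tr}{Tr}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\err}{\operatorname{err}}
\newcommand{\nC}{n_{\mathrm C}}
\newcommand{\proj}[1]{|#1\rangle\!\langle #1|}
\allowdisplaybreaks

\begin{document}

\title{Closing the constant-factor gap in the sample complexity of\\ binary quantum hypothesis testing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The number of copies needed to distinguish two quantum states is known up to a constant factor. In this paper, we bring that factor arbitrarily close to one, uniformly over all pairs of states and up to two copies. We first prove that the upper bound of Cheng, Datta, Liu, Nuradha, Salzmann, and Wilde is accurate to within a factor $1-O(\ln L/L)$, where $L$ is the logarithm of the ratio of the smaller prior to the target error probability. This rate is optimal. To treat error probabilities that are not small, we expand the Helstrom error of $n$ copies as an exact series with nonnegative terms. Each term is an explicit integral of the $n$th power of a single-copy trace. The first $k$ terms determine the error to within a factor $1+O(1/k)$, which is again the optimal rate. They determine the sample complexity to within a factor $1+O(1/\sqrt{k})$ whenever the target error is at most half of the smaller prior. The results hold on separable Hilbert spaces and extend to the asymmetric setting. They also give an approximation scheme whose cost is polynomial in the dimension and in the logarithm of the sample complexity.
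\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

An experiment that is meant to decide between two preparations of a quantum system has to be repeated a certain number of times, and one would like to know this number in advance. The best measurement on $n$ copies was found by Helstrom and Holevo~\cite{Hel69,Hol73}. Its error probability, however, involves the trace norm of an operator whose dimension grows exponentially with $n$. Much of the theory therefore aims to replace this trace norm by quantities that refer to one copy.

For fixed states and $n\to\infty$, the quantum Chernoff theorem does so at the level of the error exponent~\cite{ACM07,NS09}. In applications to algorithms and learning, the states change with the size of the problem, and the bounds have to hold uniformly in the states. Cheng, Datta, Liu, Nuradha, Salzmann, and Wilde~\cite{CDL} developed this point of view. For fixed priors, they showed that the sample complexity at small error $\varepsilon$ is of order $\ln(1/\varepsilon)/(-\ln F)$, where $F$ is the fidelity. Their lower and upper bounds can differ by a factor of two even as $\varepsilon\to0$.

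Several refinements are known. Pensia, Jog, and Loh~\cite{PJL} determined the dependence on the priors in the classical case. Kazemi, Pensia, and Jog~\cite[Theorem~2]{KPJ} gave classical bounds a factor of four apart when $\varepsilon$ is at most one sixteenth of the smaller prior, and Nuradha and Wilde~\cite[Theorem~11]{NW} adapted that approach to quantum states. Cheng and Liu~\cite[Theorem~4.2]{CL} located the error probability itself within a factor of two. In the asymmetric setting, Ref.~\cite[Corollary~2.3]{Att} determines the sample complexity up to a bounded additive term when the states and the type~I error are held fixed. To our knowledge, every earlier characterization that is uniform in the states leaves a constant factor undetermined.

Here we remove this factor. Our results fall into three parts:
\begin{enumerate}
\item For small error probabilities, we show that the upper bound of~\cite[Theorem~7]{CDL} has the correct leading constant, uniformly in the states and the priors (Theorem~\ref{thm:small}).
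\item For general error probabilities, we give an exact single-copy formula for the Helstrom error (Theorem~\ref{thm:series}). Its truncations determine the sample complexity to any prescribed relative accuracy, up to two copies (Theorem~\ref{thm:main}). We also show that single-copy traces of bounded length cannot reach every accuracy (Proposition~\ref{prop:opt}).
\item We carry these results over to asymmetric testing (Theorem~\ref{thm:asym}) and turn them into an approximation scheme (Corollary~\ref{cor:alg}).
\end{enumerate}

\section{Background}

States act on a separable Hilbert space unless a dimension is specified. For $\Re z>0$, the power $\rho^z$ is defined by the spectral calculus with $0^z=0$. A test is an operator $0\le T\le I$, whose outcome corresponds to guessing $\rho$.

\subsection{Quantum information-theoretic quantities}

We write $F(\rho,\sigma)\coloneqq\|\sqrt\rho\sqrt\sigma\|_1^2$ and
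\begin{equation}
C(s)\coloneqq-\ln\Tr[\rho^s\sigma^{1-s}],\qquad s\in(0,1).
\end{equation}
We also need longer products of the same kind.

\begin{definition}[Alternating traces]
Let $j\in\mathbb N$, and let $z\in\mathbb C^{2j}$ satisfy $\Re z_i>0$ for all $i$ and $\sum_iz_i=1$. For positive semi-definite trace-class operators $A$ and $B$, the alternating trace of length $2j$ is
\begin{equation}
Q_z(A\|B)\coloneqq\Tr[A^{z_1}B^{z_2}\cdots A^{z_{2j-1}}B^{z_{2j}}].
\end{equation}
We denote the total exponent of $A$ by $s(z)\coloneqq z_1+z_3+\dots+z_{2j-1}$.
\end{definition}

H\"older's inequality and the multiplicativity of the trace give
\begin{align}
|Q_z(A\|B)|&\le(\Tr A)^{\Re s(z)}(\Tr B)^{1-\Re s(z)},\label{eq:holder}\\
Q_z(p\rho^{\otimes n}\|q\sigma^{\otimes n})&=p^{s(z)}q^{1-s(z)}Q_z(\rho\|\sigma)^n.\label{eq:mult}
\end{align}
Closely related moments were used by Gu\c{t}\u{a} and Jen\v{c}ov\'a~\cite{GJ} to describe quantum statistical experiments.

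\subsection{Quantum hypothesis testing}

For positive semi-definite trace-class $A$ and $B$, the Helstrom--Holevo theorem states that
\begin{equation}
\err(A,B)\coloneqq\min_{0\le T\le I}\bigl\{\Tr[A(I-T)]+\Tr[BT]\bigr\}=\tfrac12\bigl(\Tr[A+B]-\|A-B\|_1\bigr).
\end{equation}
The minimum is attained by the projection onto the support of $(A-B)_+$. With priors $p\in(0,1)$ and $q=1-p$, the optimal error on $n$ copies is
\begin{equation}
p_e(n)\coloneqq\err(p\rho^{\otimes n},q\sigma^{\otimes n}).
\end{equation}
The type~I and type~II errors of a test $T$ are $\alpha=\Tr[\rho^{\otimes n}(I-T)]$ and $\beta=\Tr[\sigma^{\otimes n}T]$.

Let $\rho=\sum_ia_i\proj{u_i}$ and $\sigma=\sum_jb_j\proj{v_j}$ be expansions in orthonormal eigenbases. The Nussbaum--Szko{\l}a distributions are $P(i,j)\coloneqq a_i|\langle u_i|v_j\rangle|^2$ and $Q(i,j)\coloneqq b_j|\langle u_i|v_j\rangle|^2$. They satisfy $\sum P^sQ^{1-s}=e^{-C(s)}$ and~\cite{NS09}, \cite[Theorem~4.2]{CL}
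\begin{equation}
p_e(n)\ge\tfrac12\sum\min\{pP^{\otimes n},qQ^{\otimes n}\}.\label{eq:NS}
\end{equation}

\section{Statement of the problem}

\begin{definition}[Sample complexities~\cite{CDL}]
The symmetric sample complexity is
\begin{equation}
n^*(p,\rho,q,\sigma,\varepsilon)\coloneqq\inf\{n\in\mathbb N:p_e(n)\le\varepsilon\}.
\end{equation}
The asymmetric sample complexity $n^*(\rho,\sigma,\varepsilon,\delta)$ is the least $n\in\mathbb N$ for which some test on $n$ copies has $\alpha\le\varepsilon$ and $\beta\le\delta$.
\end{definition}

To exclude trivial cases, we assume that $\rho\ne\sigma$ and $\rho\sigma\ne0$. In the symmetric setting we also assume that $0<\varepsilon<\min\{p,q\}$, and we abbreviate the sample complexity by $n^*$. Theorem~7 of~\cite{CDL} then reads
\begin{equation}
\max\left\{\frac{\ln(pq/\varepsilon)}{-\ln F},\ \frac{1-\varepsilon(1-\varepsilon)/(pq)}{2(1-\sqrt F)}\right\}\le n^*\le\lceil\nC\rceil,
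\qquad
\nC\coloneqq\inf_{s\in(0,1)}\frac{\ln(p^sq^{1-s}/\varepsilon)}{C(s)}.\label{eq:old}
\end{equation}
We seek lower and upper bounds, built from one copy of each state, whose ratio is close to one for all $\rho$ and $\sigma$ simultaneously.

\section{Sample complexity results}

\subsection{Symmetric binary quantum hypothesis testing}

\subsubsection{Small error probability}

Our first result replaces the left-hand side of~\eqref{eq:old} by a bound that matches the right-hand side. The proof applies a change of measure to~\eqref{eq:NS}, as in the work of Shannon, Gallager, and Berlekamp~\cite{SGB}. The remainder in such arguments usually depends on moments of the log-likelihood ratio. We avoid this dependence by shifting the tilting parameter away from the Chernoff optimizer and by controlling the fluctuations through $C(s)$ alone. Set
\begin{equation}
\kappa(x)\coloneqq\frac{10+9\ln(x+2)}{x},\qquad x>0.
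\end{equation}

\begin{theorem}[Sample complexity: small error probability]\label{thm:small}
Let $L\coloneqq\ln(\min\{p,q\}/\varepsilon)$. Then
\begin{equation}
\bigl(1-\kappa(L)\bigr)\nC-2\le n^*(p,\rho,q,\sigma,\varepsilon)\le\lceil\nC\rceil.
\end{equation}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:small}.
\end{proof}

\begin{remark}[Both corrections are needed]
Take $p=q=1/2$, $\rho=\operatorname{diag}(1-a,a)$, and $\sigma=\operatorname{diag}(a,1-a)$. For fixed $a\in(0,1/2)$, Stirling's formula gives $p_e(n)=\Theta(n^{-1/2}e^{-nC(1/2)})$. Hence $n^*/\nC=1-(1+o(1))\ln L/(2L)$ as $L\to\infty$, so $\kappa$ has the optimal order. If instead $\varepsilon=a\to0$, then $n^*=1$ while $\nC\to2$, so an additive term cannot be avoided.
\end{remark}

\subsubsection{An exact formula for the error probability}

At a moderate error probability, we need a finer description of $p_e(n)$. For $j\in\mathbb N$, let $\Gamma_j$ be the set of $z\in\mathbb C^{2j}$ with $\Re z_i=1/(2j)$ for all $i$ and $\sum_iz_i=1$. We equip $\Gamma_j$ with the measure $dt=dt_1\cdots dt_{2j-1}$, where $t_i=\Im z_i$. Define
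\begin{equation}
W_j(z)\coloneqq\frac{2\sin(\pi s(z))}{j\prod_{i=1}^{2j}\bigl(2\sin\pi z_i\bigr)},
\qquad
c_j(n)\coloneqq\int_{\Gamma_j}W_j(z)\,p^{s(z)}q^{1-s(z)}\,Q_z(\rho\|\sigma)^n\,dt.\label{eq:cj}
\end{equation}
The weight $W_j$ decays exponentially, and $n$ appears only as the exponent of a number computed from one copy.

To accelerate the resulting series, we use the Fej\'er polynomial $R_k$ of degree $k$ and the coefficients $b_{k,j}$ defined by
\begin{equation}
R_k(\cos^2\theta)=\left(\frac{\sin((k+1)\theta)}{(k+1)\sin\theta}\right)^2,
\qquad
\sum_{j=1}^kb_{k,j}x^{j-1}=\frac{1-R_k(x)}{1-x}.\label{eq:fejer}
\end{equation}
We then set
\begin{equation}
\widehat p_k(n)\coloneqq\sum_{j=1}^kb_{k,j}\,c_j(n).
\end{equation}
For example, $\widehat p_1=c_1$ and $\widehat p_2=(8c_1+16c_2)/9$.

\begin{theorem}[Single-copy formula for the Helstrom error]\label{thm:series}
For all states, all priors, and all $n\in\mathbb N$, the numbers $c_j(n)$ are nonnegative and
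\begin{equation}
p_e(n)=\sum_{j=1}^\infty c_j(n).
\end{equation}
Moreover, for every $k\in\mathbb N$,
\begin{equation}
\left(1-\frac2{k+1}\right)p_e(n)\le\widehat p_k(n)\le p_e(n).\label{eq:rel}
\end{equation}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:series}.
\end{proof}

The first term of the series is
\begin{equation}
c_1(n)=\int_{\mathbb R}\frac{p^{1/2+it}q^{1/2-it}\bigl(\Tr[\rho^{1/2+it}\sigma^{1/2-it}]\bigr)^n}{2\cosh\pi t}\,dt.
\end{equation}
It equals half of the harmonic-mean quantity of Cheng and Liu, who proved that $c_1(n)\le p_e(n)\le2c_1(n)$~\cite[Theorem~4.2]{CL}. The later terms account exactly for what that estimate leaves open. Since the error in~\eqref{eq:rel} is relative, the bound remains useful when $p_e(n)$ is very small.

\subsubsection{General error probability}

An accurate estimate of $p_e(n)$ does not by itself locate $n^*$, because $p_e$ might be almost constant over a long range of $n$. The next lemma rules this out. Its main tool is the Efron--Stein inequality~\cite{ES}, applied to the Helstrom--Holevo projection.

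\begin{lemma}[Error reduction from additional copies]\label{lem:amp}
Suppose that a test on $n$ copies has errors $\alpha$ and $\beta$ with $\alpha+\beta<1$. Then, for all priors and every $\ell\in\mathbb N$,
\begin{equation}
p_e\bigl(n+2\lceil n/\ell\rceil\bigr)\le\left(1-\frac{(1-\alpha-\beta)^2}{24\ell^2}\right)(p\alpha+q\beta).
\end{equation}
\end{lemma}
\begin{proof}
See Appendix~\ref{app:amp}.
\end{proof}

Together with Theorem~\ref{thm:series}, this gives our main result.

\begin{theorem}[Sample complexity: general error probability]\label{thm:main}
Let $\gamma\coloneqq1-\varepsilon/\min\{p,q\}$, let $\ell,k\in\mathbb N$ satisfy $k\ge54\ell^2/\gamma^2$, and define
\begin{equation}
n_k\coloneqq\min\{n\in\mathbb N:\widehat p_k(n)\le\varepsilon\}.
\end{equation}
Then
\begin{equation}
n_k\le n^*(p,\rho,q,\sigma,\varepsilon)\le n_k+2\lceil n_k/\ell\rceil.
\end{equation}
\end{theorem}
\begin{proof}
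See Appendix~\ref{app:main}.
\end{proof}

In particular, the choice $k=216\ell^2$ gives $n_k\le n^*\le(1+2/\ell)n_k+2$ for all states, all priors, and all $\varepsilon\le\min\{p,q\}/2$. The length of the traces does not grow with the dimension, with $n^*$, or with $1/\varepsilon$. It does have to grow with the accuracy, as we show next.

\begin{proposition}[Limits of traces of bounded length]\label{prop:opt}
Let $p=q=1/2$ and $k\in\mathbb N$.
\begin{enumerate}
\item There are two pairs of states whose alternating traces of length at most $2k$ all coincide, and whose errors $p_e(1)$ differ by a factor of at least $1+1/(3\pi(k+1))$.
\item For all but countably many $\varepsilon\in(0,1/2)$, there are two families of pairs with the same coincidence of traces, whose sample complexities tend to infinity with a limiting ratio different from one.
\end{enumerate}
\end{proposition}
\begin{proof}
See Appendix~\ref{app:opt}.
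\end{proof}

Thus the rate $1/k$ in~\eqref{eq:rel} is optimal among all formulas that use the same data. The case $k=1$ shows that no function of the Petz--R\'enyi divergences of orders in $(0,1)$ can extend Theorem~\ref{thm:small} to all fixed $\varepsilon$.

\subsection{Asymmetric binary quantum hypothesis testing}

Both characterizations have asymmetric counterparts. The quantity $n_{\mathrm H}$ below is the one that appears in the upper bound of~\cite[Theorem~9]{CDL}.

\begin{theorem}[Sample complexity: asymmetric case]\label{thm:asym}
Let $\varepsilon,\delta>0$ and $\gamma\coloneqq1-\varepsilon-\delta>0$.
\begin{enumerate}
\item If $L\coloneqq-\ln(2\max\{\varepsilon,\delta\})>0$, then
\begin{equation}
\left(1-\kappa(L)-\frac1L\right)n_{\mathrm H}-2\le n^*(\rho,\sigma,\varepsilon,\delta)\le\lceil n_{\mathrm H}\rceil,
\end{equation}
where $n_{\mathrm H}\coloneqq\inf_{s\in(0,1)}\bigl[s\ln(1/\varepsilon)+(1-s)\ln(1/\delta)\bigr]/C(s)$.
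\item Let $\ell,k\in\mathbb N$ satisfy $k\ge54\ell^2/\gamma^2$. Let $n_k'$ be the least $n$ such that $\widehat p_k(n)\le p\varepsilon+q\delta$ for every prior $p\in(0,1)$. Then
\begin{equation}
n_k'\le n^*(\rho,\sigma,\varepsilon,\delta)\le n_k'+2\lceil n_k'/\ell\rceil.
\end{equation}
\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:main}.
\end{proof}

\section{Application to computing the sample complexity}

For states of dimension $d$, Ref.~\cite{CDL} computes $p_e(n)$ by a semi-definite program with up to $(n+1)^{d^2}$ variables. This is efficient when $d$ is fixed. For classical product distributions, the total variation distance admits an approximation scheme that is also polynomial in the alphabet size~\cite{FLL}. In the quantum case, the integrals in~\eqref{eq:cj} can be replaced by finite sums whose nodes depend on neither $n$ nor the states, with the following consequence.

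\begin{corollary}[Approximation scheme]\label{cor:alg}
Fix $\ell\in\mathbb N$ and $\gamma\in(0,1)$. Given the priors, a target $\varepsilon\le(1-\gamma)\min\{p,q\}$, and spectral decompositions of $d$-dimensional states $\rho$ and $\sigma$, a deterministic algorithm finds an integer $n$ with
\begin{equation}
n\le n^*\le n+2\lceil n/\ell\rceil.
\end{equation}
The number of arithmetic operations and evaluations of elementary functions is polynomial in $d$, $\ln(1/\varepsilon)$, and $\ln n^*$.
\end{corollary}
\begin{proof}
See Appendix~\ref{app:alg}.
\end{proof}

\textbf{Implications and future directions:} Theorem~\ref{thm:series} is proved for arbitrary positive operators, so it also applies to products of nonidentical states. One replaces $Q_z(\rho\|\sigma)^n$ by $\prod_iQ_z(\rho_i\|\sigma_i)$. The cost of our quadrature grows at least exponentially with $k$, and we leave open whether a cost polynomial in the accuracy parameter $\ell$ is possible.

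\section{Summary and future directions}

We determined the sample complexity of binary quantum hypothesis testing from single-copy traces, to any relative accuracy and up to two copies, uniformly in the states. At small error probability the Chernoff expression suffices. At moderate error probability longer alternating traces are needed, and they sum to the exact Helstrom error.

Several questions remain. We have not optimized the numerical constants, and we do not know whether the rate $1/\sqrt k$ in Theorem~\ref{thm:main} is optimal. The required $k$ grows as $\varepsilon$ approaches $\min\{p,q\}$, so that theorem is not uniform in the weak-detection limit. Finally, our proof of the series uses the closed form of the optimal binary test, and an analogue for three or more hypotheses would be of interest.

\begin{thebibliography}{99}
\bibitem{Hel69} C.~W. Helstrom, Quantum detection and estimation theory, J. Stat. Phys. \textbf{1}, 231 (1969).
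\bibitem{Hol73} A.~S. Holevo, Statistical decision theory for quantum systems, J. Multivariate Anal. \textbf{3}, 337 (1973).
\bibitem{ACM07} K.~M.~R. Audenaert \emph{et al.}, Discriminating states: The quantum Chernoff bound, Phys. Rev. Lett. \textbf{98}, 160501 (2007).
\bibitem{NS09} M.~Nussbaum and A.~Szko{\l}a, The Chernoff lower bound for symmetric quantum hypothesis testing, Ann. Statist. \textbf{37}, 1040 (2009).
\bibitem{CDL} H.-C. Cheng, N.~Datta, N.~Liu, T.~Nuradha, R.~Salzmann, and M.~M. Wilde, An invitation to the sample complexity of quantum hypothesis testing, arXiv:2403.17868.
\bibitem{PJL} A.~Pensia, V.~Jog, and P.-L. Loh, The sample complexity of simple binary hypothesis testing, arXiv:2403.16981.
\bibitem{KPJ} H.~Kazemi, A.~Pensia, and V.~Jog, The sample complexity of distributed simple binary hypothesis testing under information constraints, arXiv:2506.13686.
\bibitem{NW} T.~Nuradha and M.~M. Wilde, Query complexity of classical and quantum channel discrimination, arXiv:2504.12989.
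\bibitem{CL} H.-C. Cheng and P.-C. Liu, Multiple quantum hypothesis testing: One-shot pairwise bounds and sharp asymptotics, arXiv:2606.06246.
\bibitem{Att} Attaining the limits of quantum hypothesis testing: Optimal errors up to constant factors, arXiv:2612.22836.
\bibitem{GJ} M.~Gu\c{t}\u{a} and A.~Jen\v{c}ov\'a, Local asymptotic normality in quantum statistics, Commun. Math. Phys. \textbf{276}, 341 (2007).
\bibitem{SGB} C.~E. Shannon, R.~G. Gallager, and E.~R. Berlekamp, Lower bounds to error probability for coding on discrete memoryless channels.~I, Inform. Control \textbf{10}, 65 (1967).
\bibitem{ES} B.~Efron and C.~Stein, The jackknife estimate of variance, Ann. Statist. \textbf{9}, 586 (1981).
\bibitem{FLL} W.~Feng, L.~Liu, and T.~Liu, On deterministically approximating total variation distance, in \emph{Proc. ACM-SIAM Symposium on Discrete Algorithms} (2024).
\bibitem{Cou} C.~A. Coulson, On the calculation of the energy in unsaturated hydrocarbon molecules, Proc. Cambridge Philos. Soc. \textbf{36}, 201 (1940).
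\bibitem{Don} W.~F. Donoghue, \emph{Monotone Matrix Functions and Analytic Continuation} (Springer, 1974), Chap.~II.
\end{thebibliography}

\appendix

\section{Proof of Theorem~\ref{thm:small}}\label{app:small}

The upper bound is~\eqref{eq:old}. For the lower bound, put $n=n^*$. We may assume that $n\le\nC$. For $s\in(0,1)$, define
\begin{equation}
\Lambda(s)\coloneqq\ln\frac{p^sq^{1-s}}{\varepsilon}\ge L,
\qquad
B(s)\coloneqq4+\frac{\Lambda(s)}{\nC}+3\ln(\Lambda(s)+2).
\end{equation}
The definition of $\nC$ gives $0<C(s)\le\Lambda(s)/\nC$, and hence $nC(s)\le\Lambda(s)$.

\emph{Choice of the tilt.} Draw $x_1,\dots,x_n$ independently from the distribution $e^{C(s)}P^sQ^{1-s}$, and write $\E_s$ for the expectation. Put $X_i=\ln(P(x_i)/Q(x_i))$ and $S=\ln(p/q)+\sum_iX_i$. Then~\eqref{eq:NS} becomes
\begin{equation}
p_e(n)\ge\frac\varepsilon2\,e^{\Lambda(s)-nC(s)}\,\E_s\min\{e^{(1-s)S},e^{-sS}\}.\label{eq:tilt}
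\end{equation}
The mean $\E_sS$ is the derivative of the smooth convex function $\Lambda-nC$, so it is continuous and nondecreasing in $s$. Since $B\ge4$, the function $s(1-s)\E_sS-(1-2s)B(s)$ is negative near $0$ and positive near $1$. Fix $s$ at one of its zeros, and omit $s$ from the notation.

Let $V\coloneqq s(1-s)(S-\E S)$. If $|V|\le B$, then $-2sB\le s(1-s)S\le2(1-s)B$, and both exponentials in the minimum in~\eqref{eq:tilt} are at least $e^{-2B}$. Therefore
\begin{equation}
p_e(n)\ge\frac\varepsilon2\,e^{\Lambda-nC-2B}\Pr\{|V|\le B\}.\label{eq:window}
\end{equation}

\emph{Fluctuations of a block.} Split the indices into $r\le\lceil nC\rceil\le\Lambda+1$ blocks, each of size at most $\lceil1/C\rceil$. Let $Y_j$ be the sum of $s(1-s)X_i$ over the $j$th block. The two numbers $s_\pm=s\pm s(1-s)$ lie in $(0,1)$, so
\begin{equation}
\E e^{\pm s(1-s)X_i}=e^{C}\sum P^{s_\pm}Q^{1-s_\pm}\le e^C,
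\qquad\text{and hence}\qquad
\E e^{\pm Y_j}\le e^{1+C}.
\end{equation}
Markov's inequality gives
\begin{equation}
\Pr\{|Y_j|>B\}\le2e^{1+C-B}\le\tfrac14(r+1)^{-3}.\label{eq:bigstep}
\end{equation}
Jensen's inequality for the convex function $x\mapsto\cosh\sqrt x$ gives $\E Y_j^2\le(1+C+\ln2)^2\le B^2$. Thus $\operatorname{Var}V\le rB^2$. By the one-sided Chebyshev inequality, each of the events $\{V\ge-B\}$ and $\{V\le B\}$ has probability at least $1/(r+1)$.

\emph{Probability of the window.} Let $(Y_j')_j$ be an independent copy of $(Y_j)_j$. Let $V_j$ be obtained from $V=\sum_i(Y_i-\E Y_i)$ by replacing $Y_1,\dots,Y_j$ with $Y_1',\dots,Y_j'$. Every $V_j$ has the law of $V$, and $V_0$ and $V_r$ are independent. By~\eqref{eq:bigstep}, with probability at least
\begin{equation}
(r+1)^{-2}-2r\cdot\tfrac14(r+1)^{-3}\ge\tfrac12(r+1)^{-2}
\end{equation}
we have $V_0\ge-B$, $V_r\le B$, and $|V_j-V_{j-1}|\le2B$ for all $j$. On this event, the first $V_j$ that is at most $B$ lies in $[-B,B]$. A union bound over $j$ yields
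\begin{equation}
\Pr\{|V|\le B\}\ge\tfrac12(r+1)^{-3}\ge\tfrac12(\Lambda+2)^{-3}.
\end{equation}

We insert this into~\eqref{eq:window} and use $p_e(n)\le\varepsilon$ and $C\le\Lambda/\nC$ to obtain
\begin{equation}
\Lambda\left(1-\frac{n+2}{\nC}\right)\le8+\ln4+9\ln(\Lambda+2)\le\Lambda\,\kappa(\Lambda).
\end{equation}
The theorem follows because $\kappa$ is decreasing and $\Lambda\ge L$.

\section{Proof of Theorem~\ref{thm:series}}\label{app:series}

We first record a bound on the weight. If $\sum_iz_i=1$ and $1/(4j)\le\Re z_i\le3/(4j)$ for all $i$, then
\begin{equation}
|W_j(z)|\le2(2j)^{2j}\exp\Bigl(-\frac\pi2\sum_i|\Im z_i|\Bigr).\label{eq:Wbound}
\end{equation}
Indeed, $|2\sin\pi z_i|\ge\sin(\pi\Re z_i)\,e^{\pi|\Im z_i|}\ge e^{\pi|\Im z_i|}/(2j)$, while $|\Im s(z)|\le\frac12\sum_i|\Im z_i|$.

For positive semi-definite trace-class $A$ and $B$, put $E\coloneqq\err(A,B)$ and
\begin{equation}
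c_j\coloneqq\int_{\Gamma_j}W_j(z)\,Q_z(A\|B)\,dt.
\end{equation}
We prove that, for all $j,k\in\mathbb N$,
\begin{equation}
c_j\ge0,\qquad
0\le E-\sum_{j=1}^kc_j\le\frac{E}{\sqrt{k+1}},\qquad
0\le E-\sum_{j=1}^kb_{k,j}c_j\le\frac{2E}{k+1}.\label{eq:goal}
\end{equation}
By~\eqref{eq:mult}, this implies the theorem. Until the last subsection, $A$ and $B$ are positive definite $d\times d$ matrices.

\subsection{A generating function}

For $w\in\mathbb C$, consider the polynomial
\begin{equation}
\chi_w(\lambda)\coloneqq\det\bigl[(I-\lambda A^{-1})(I+\lambda B^{-1})-wI\bigr].
\end{equation}
It has degree $2d$, and its leading coefficient does not depend on $w$. Let $\Sigma(w)$ be the sum of its roots with positive real part, counted with multiplicity, and define
\begin{equation}
g(w)\coloneqq\Tr A-\Sigma(w).
\end{equation}

For $w\in[0,1]$, this function is an error probability. Choose qubit unit vectors with $\langle\phi_0|\phi_1\rangle=\sqrt w$, and write $\phi_i=\proj{\phi_i}$. With $\Xi(x,y)\coloneqq x\otimes|\phi_0\rangle+y\otimes|\phi_1\rangle$, we have $A\otimes\phi_0-B\otimes\phi_1=\Xi\operatorname{diag}(A,-B)\,\Xi^\dagger$. The characteristic polynomial of this operator is
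\begin{equation}
\det\bigl[\operatorname{diag}(A,-B)\,\Xi^\dagger\Xi-\lambda I\bigr]
=\det(-AB)\det\begin{pmatrix}I-\lambda A^{-1}&\sqrt w\,I\\ \sqrt w\,I&I+\lambda B^{-1}\end{pmatrix}
=\det(-AB)\,\chi_w(\lambda).
\end{equation}
Consequently,
\begin{equation}
g(w)=\err(A\otimes\phi_0,B\otimes\phi_1),\qquad\lim_{w\uparrow1}g(w)=E.\label{eq:oper}
\end{equation}

We next expand $g$ by a contour argument of the type introduced by Coulson~\cite{Cou}. Put $X(\lambda)=A(A-\lambda I)^{-1}$ and $Y(\lambda)=B(B+\lambda I)^{-1}$, so that $\chi_w/\chi_0=\det(I-wXY)$. Both $X$ and $Y$ are contractions on the imaginary axis and on large circles. For $|w|<1$, the series
\begin{equation}
f\coloneqq-\sum_{j\ge1}\frac{w^j}j\Tr[(XY)^j]
\end{equation}
is therefore a single-valued logarithm of $\chi_w/\chi_0$ along the boundary of a large half-disc in the right half-plane. The roots of $\chi_0$ inside it are the eigenvalues of $A$. The residue theorem and integration by parts give
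\begin{equation}
\Sigma(w)-\Tr A=\frac1{2\pi i}\oint\lambda f'(\lambda)\,d\lambda=-\frac1{2\pi i}\oint f(\lambda)\,d\lambda.
\end{equation}
The arc does not contribute in the limit because $f=O(|\lambda|^{-2})$, and the imaginary axis is traversed downward. We conclude that
\begin{equation}
g(w)=\sum_{j\ge1}\frac{w^j}{2\pi j}\int_{\mathbb R}\Tr\bigl[(X(iy)Y(iy))^j\bigr]\,dy,\qquad|w|<1.\label{eq:coulson}
\end{equation}
The sum and the integral may be exchanged because each trace is bounded by the integrable function $d\,\|X(iy)\|\,\|Y(iy)\|$.

\subsection{The Taylor coefficients}

We show that the coefficient of $w^j$ in~\eqref{eq:coulson} is $c_j$. Mellin inversion of Euler's beta integral gives, for $a>0$ and $|\arg\zeta|<\pi$,
\begin{equation}
\frac a{a+\zeta}=\int_{\mathbb R}\frac{a^z\zeta^{-z}}{2\sin\pi z}\,dt,\qquad z=\frac1{2j}+it.
\end{equation}
Let $h(y)$ denote the trace in~\eqref{eq:coulson}. We apply this formula to each of its $2j$ factors, with $\zeta=-iy$ for $X$ and $\zeta=iy$ for $Y$. For $v\in\mathbb R$, this yields
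\begin{equation}
e^v\bigl[h(e^v)+h(-e^v)\bigr]=\int_{\mathbb R}e^{-iv\tau}\,\Phi(\tau)\,d\tau,\label{eq:fourier}
\end{equation}
where
\begin{equation}
\Phi(\tau)\coloneqq\int_{t_1+\dots+t_{2j}=\tau}\frac{2\cos\bigl(\frac\pi2(z_1-z_2+\dots-z_{2j})\bigr)}{\prod_i(2\sin\pi z_i)}\Tr[A^{z_1}B^{z_2}\cdots B^{z_{2j}}]\,dt_1\cdots dt_{2j-1}.
\end{equation}
The integrand is $O(\exp(-\frac\pi2\sum_i|t_i|))$, so Fubini's theorem applies and $\Phi$ is continuous and integrable. The left-hand side of~\eqref{eq:fourier} is integrable in $v$. Fourier inversion at $\tau=0$ therefore gives $\int_{\mathbb R}h(y)\,dy=2\pi\Phi(0)$. When $\tau=0$, the cosine equals $\cos(\pi s(z)-\pi/2)=\sin(\pi s(z))$, so $\Phi(0)=jc_j$. Hence
\begin{equation}
g(w)=\sum_{j\ge1}c_jw^j,\qquad|w|<1.\label{eq:taylor}
\end{equation}

\subsection{A positive representing measure}

We now locate the roots of $\chi_w$ for complex $w$. If $\lambda$ is a real root, then $w$ is an eigenvalue of a product of two Hermitian matrices, one of which is positive definite. So $w$ is real. Also, $\lambda=0$ is a root only when $w=1$.

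If $\lambda$ is a root with $0<\arg\lambda\le\pi/2$, there is a vector $v\ne0$ with $(I-\lambda A^{-1})v=wY(\lambda)v$. Thus
\begin{equation}
w=\frac{\langle v|(I-\lambda A^{-1})|v\rangle}{\langle v|Y(\lambda)|v\rangle}.
\end{equation}
The denominator has argument in $(-\pi/2,0)$. The numerator has argument in $(-\pi,0)$, and in $(-\pi/2,0)$ when $\lambda$ is imaginary. It follows that $\arg w\in(-\pi,\pi/2)$, and that $\Re w>0$ when $\lambda$ is imaginary. The same conclusions hold if $0<\arg(-\lambda)\le\pi/2$, because exchanging $A$ with $B$ and $\lambda$ with $-\lambda$ leaves $\chi_w$ unchanged.

The sum of the roots in a half-plane is analytic in $w$ as long as no root lies on its boundary. We draw three conclusions:
\begin{enumerate}
\item On $\Omega\coloneqq\{|w|<1\}\cup\{\Re w<0\}$ no root lies on the imaginary axis, so $g$ is analytic on $\Omega$. It is real on $(-\infty,1)$ by conjugation symmetry.
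\item For $\Im w>0$ there is no real root. So the sum $\Sigma_-(w)$ of the roots with negative imaginary part is analytic on the upper half-plane.
\item For $\arg w\in(\pi/2,\pi)$, all roots lie in the open second and fourth quadrants, and so $\Sigma(w)=\Sigma_-(w)$.
\end{enumerate}
Thus $g|_\Omega$ continues analytically to the upper half-plane as $\Tr A-\Sigma_-(w)$, which has nonnegative imaginary part.

We use the following form of Nevanlinna's theorem~\cite{Don}. Suppose that a function is analytic with nonnegative imaginary part on the upper half-plane, extends analytically across $(-\infty,1)$ with real values, and vanishes at $0$. Then it equals $bw+\int_{[1,\infty)}\bigl((t-w)^{-1}-t^{-1}\bigr)\,dm(t)$, where $b\ge0$ and $m$ is a positive measure with $\int t^{-2}\,dm<\infty$. After the substitution $x=1/t$, we obtain a finite positive measure $\nu$ on $[0,1]$ such that
\begin{equation}
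g(w)=\int\frac{w}{1-wx}\,d\nu(x),\qquad|w|<1.
\end{equation}
By~\eqref{eq:oper} and monotone convergence, $\nu(\{1\})=0$ and the measure $d\mu\coloneqq d\nu/(1-x)$ has total mass $E$. Together with~\eqref{eq:taylor}, this gives
\begin{equation}
c_j=\int x^{j-1}(1-x)\,d\mu(x),\qquad E-g(w)=\int\frac{1-w}{1-wx}\,d\mu(x).\label{eq:moments}
\end{equation}

\subsection{The mass near the endpoint}

We claim that
\begin{equation}
g(w)\ge\bigl(1-\sqrt{1-w}\bigr)E,\qquad0\le w\le1.\label{eq:dom}
\end{equation}
To prove it, we decompose $(A,B)$ into rank-one pairs without changing the total error. Write $D=A-B=D_+-D_-$, and let $\Pi$ project onto the support of $D_+$. Define
\begin{equation}
G\coloneqq A+D_-=B+D_+,\qquad K\coloneqq B^{1/2}G^{-1}A^{1/2}.
\end{equation}
The related operator $AG^{-1}B$ appears in the proof of~\cite[Theorem~4.2]{CL}. Since $G\ge A$ and $G\ge B$, the matrix $K$ is a contraction. Since $\Pi G=\Pi A$ and $(I-\Pi)G=(I-\Pi)B$,
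\begin{equation}
\Pi A^{1/2}K^\dagger=\Pi B^{1/2},\qquad(I-\Pi)B^{1/2}K=(I-\Pi)A^{1/2}.\label{eq:K}
\end{equation}

Choose orthonormal bases with $Ke_i=r_if_i$ and $K^\dagger f_i=r_ie_i$, where $0\le r_i\le1$. Put $a_i=A^{1/2}e_i$ and $b_i=B^{1/2}f_i$, so that $A=\sum_i\proj{a_i}$ and $B=\sum_i\proj{b_i}$. With $x_i=\Pi a_i$ and $y_i=(I-\Pi)b_i$, Eq.~\eqref{eq:K} says that $a_i=x_i+r_iy_i$ and $b_i=r_ix_i+y_i$. Therefore
\begin{equation}
\proj{a_i}-\proj{b_i}=(1-r_i^2)\bigl(\proj{x_i}-\proj{y_i}\bigr),
\end{equation}
and so
\begin{equation}
\sum_i\bigl\|\proj{a_i}-\proj{b_i}\bigr\|_1=\Tr[(2\Pi-I)D]=\|D\|_1.\label{eq:roof}
\end{equation}

Let $u=\sqrt{1-w}$. The formula for the trace norm of a difference of two rank-one operators gives
\begin{equation}
h_i(u)\coloneqq\bigl\|\proj{a_i}\otimes\phi_0-\proj{b_i}\otimes\phi_1\bigr\|_1
=\sqrt{(\|a_i\|^2+\|b_i\|^2)^2-4(1-u^2)|\langle a_i|b_i\rangle|^2}.
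\end{equation}
This equals $(h_i(0)^2+4u^2|\langle a_i|b_i\rangle|^2)^{1/2}$, which is convex in $u$. The triangle inequality and~\eqref{eq:roof} now yield
\begin{equation}
\|A\otimes\phi_0-B\otimes\phi_1\|_1\le\sum_i\bigl[(1-u)h_i(0)+uh_i(1)\bigr]=(1-u)\|D\|_1+u\Tr[A+B].
\end{equation}
By~\eqref{eq:oper}, this is~\eqref{eq:dom}.

\subsection{Truncation and passage to separable spaces}

Setting $w=\tau/(1+\tau)$ in~\eqref{eq:moments} and~\eqref{eq:dom}, we find that
\begin{equation}
\int\frac{d\mu(x)}{1+\tau(1-x)}\le\frac E{\sqrt{1+\tau}},\qquad\tau\ge0.\label{eq:mass}
\end{equation}
By~\eqref{eq:moments} and~\eqref{eq:fejer}, we have $c_j\ge0$, and the two remainders in~\eqref{eq:goal} equal $\int x^k\,d\mu$ and $\int R_k\,d\mu$. For $x\in[0,1)$,
\begin{equation}
0\le x^k\le\frac1{1+k(1-x)},\qquad
0\le R_k(x)\le\min\left\{1,\frac1{(k+1)^2(1-x)}\right\}\le\frac2{1+(k+1)^2(1-x)}.
\end{equation}
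Hence~\eqref{eq:mass} proves~\eqref{eq:goal} for positive definite matrices.

For general $A$ and $B$, keep the first $N$ terms of each spectral decomposition, and add $\eta I$ on the finite-dimensional span of the retained eigenvectors. Let $\eta\to0$ and then $N\to\infty$. The approximants converge in trace norm, and their powers with real part $1/(2j)$ converge in the Schatten $2j$-norm. Thus $E$ converges, and so does $Q_z$ for each $z\in\Gamma_j$. By~\eqref{eq:holder},~\eqref{eq:Wbound}, and dominated convergence, each $c_j$ converges. The inequalities~\eqref{eq:goal} pass to the limit.

\section{Proof of Lemma~\ref{lem:amp}}\label{app:amp}

Put $m=\lceil n/\ell\rceil$, $N=n+m$, $\gamma=1-\alpha-\beta$, and $e=p\alpha+q\beta$. We compare the given test with the optimal test on $N$ copies, and we use $m$ further copies where the two disagree.

Dilate the given test to a projection on $n$ copies and an auxiliary qubit in the state $|0\rangle$. Write
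\begin{equation}
\omega_\rho=\rho^{\otimes N}\otimes\proj0,\qquad\omega_\sigma=\sigma^{\otimes N}\otimes\proj0,\qquad D=p\omega_\rho-q\omega_\sigma.
\end{equation}
Let $T$ be the Helstrom--Holevo projection on $N$ copies, tensored with the identity on the qubit. It commutes with $D$ and is invariant under permutations of the copies.

Split the $N$ copies into $r\le\ell+1$ blocks of size at most $m$. Let $T_i$ be the dilated test applied to $n$ copies outside the $i$th block, and set $Z\coloneqq(T-T_1)^2$. Then $0\le Z\le I$, and
\begin{equation}
TZ=ZT=T-TT_1T,\qquad(I-T)Z=(I-T)T_1(I-T).
\end{equation}
The error of a test $T'$ is $p-\Tr[DT']$. Since $D$ commutes with $T$, it follows that
\begin{equation}
\Tr[D(2T-I)Z]=\Tr[D(T-T_1)]=e-p_e(N)\ge0.\label{eq:excess}
\end{equation}

\emph{The disagreement cannot be small.} Let $\omega$ be $\omega_\rho$ or $\omega_\sigma$. Equip the bounded operators with the inner product $\Tr[\omega X^\dagger Y]$, modulo null vectors, and denote the norm by $\|\cdot\|_\omega$. Let $\mathcal E_i$ take the partial expectation over the $i$th block. Since $\omega$ is a product state, $\mathcal E_i$ is the orthogonal projection onto the operators that act trivially on that block. These projections commute, so $\mathrm{id}-\prod_i\mathcal E_i\le\sum_i(\mathrm{id}-\mathcal E_i)$, which is the Efron--Stein inequality. As $T$ acts trivially on the qubit,
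\begin{equation}
\|T-\Tr[\omega T]\,I\|_\omega^2\le\sum_i\|T-\mathcal E_iT\|_\omega^2\le\sum_i\|T-T_i\|_\omega^2=r\Tr[\omega Z].
\end{equation}
The last equality uses permutation invariance. By the triangle inequality,
\begin{equation}
\min_{c\in\mathbb R}\|T_1-cI\|_\omega^2\le(1+\sqrt r)^2\Tr[\omega Z]\le6\ell\Tr[\omega Z].
\end{equation}
The left-hand side equals $\alpha(1-\alpha)\ge\gamma\alpha$ for $\omega_\rho$, and $\beta(1-\beta)\ge\gamma\beta$ for $\omega_\sigma$. Hence
\begin{equation}
\Tr[(p\omega_\rho+q\omega_\sigma)Z]\ge\frac{\gamma e}{6\ell}.\label{eq:disagree}
\end{equation}

\emph{Using the remaining copies.} Let $\Delta=\frac12\|\rho^{\otimes m}-\sigma^{\otimes m}\|_1$. Since $n\le\ell m$, monotonicity and subadditivity of the trace distance give $\gamma\le\ell\Delta$. Let $\Pi$ project onto the support of $(\rho^{\otimes m}-\sigma^{\otimes m})_+$, and put
\begin{equation}
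\Theta\coloneqq\tfrac12(I+\Pi)-\tfrac14\Tr[\Pi(\rho^{\otimes m}+\sigma^{\otimes m})]\,I.
\end{equation}
This is a test, with expectation $\frac12+\frac\Delta4$ in $\rho^{\otimes m}$ and $\frac12-\frac\Delta4$ in $\sigma^{\otimes m}$.

Since $T$ and $Z$ commute, $T(I-Z)\otimes I+Z\otimes\Theta$ is a test on $N+m$ copies and the qubit. Its error is
\begin{equation}
p_e(N)+\tfrac12\Tr[D(2T-I)Z]-\tfrac\Delta4\Tr[(p\omega_\rho+q\omega_\sigma)Z].
\end{equation}
By~\eqref{eq:excess}, the first two terms sum to at most $e$. By~\eqref{eq:disagree}, the subtracted term is at least $\gamma^2e/(24\ell^2)$. This proves the lemma.

\section{Proofs of Theorems~\ref{thm:main} and~\ref{thm:asym}}\label{app:main}

For $\gamma\in(0,1)$ and $\ell\in\mathbb N$, put $\eta\coloneqq\gamma^2/(27\ell^2)$. Suppose that a test on $n$ copies satisfies
\begin{equation}
(1-\eta)(\alpha+\beta)\le1-\gamma.\label{eq:hyp}
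\end{equation}
Then $1-\alpha-\beta\ge\gamma-\eta\ge26\gamma/27$. Since $(26/27)^2/24\ge1/27$, Lemma~\ref{lem:amp} shows that, for all priors,
\begin{equation}
p_e\bigl(n+2\lceil n/\ell\rceil\bigr)\le(1-\eta)(p\alpha+q\beta).\label{eq:gain}
\end{equation}
The assumption $k\ge54\ell^2/\gamma^2$ ensures that $2/(k+1)\le\eta$.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The optimal test on $n$ copies has $\alpha+\beta\le p_e(n)/\min\{p,q\}$. Whenever $\varepsilon\le(1-\gamma)\min\{p,q\}$, Eqs.~\eqref{eq:hyp} and~\eqref{eq:gain} therefore give
\begin{equation}
(1-\eta)\,p_e(n)\le\varepsilon\quad\Longrightarrow\quad n^*\le n+2\lceil n/\ell\rceil.\label{eq:implication}
\end{equation}
By~\eqref{eq:rel}, we have $\widehat p_k(n^*)\le\varepsilon$, so $n_k\le n^*$. Also by~\eqref{eq:rel}, $(1-\eta)p_e(n_k)\le\widehat p_k(n_k)\le\varepsilon$, and~\eqref{eq:implication} gives the upper bound.
\end{proof}

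\begin{proof}[Proof of Theorem~\ref{thm:asym}]
For the first part, choose $p=\delta/(\varepsilon+\delta)$ and put $\varepsilon_0=p\varepsilon=q\delta$. Comparing the constraints on a test, we see that
\begin{equation}
n^*(p,\rho,q,\sigma,2\varepsilon_0)\le n^*(\rho,\sigma,\varepsilon,\delta)\le n^*(p,\rho,q,\sigma,\varepsilon_0).
\end{equation}
We have $\ln(p^sq^{1-s}/\varepsilon_0)=s\ln(1/\varepsilon)+(1-s)\ln(1/\delta)\ge L$. Thus $\nC=n_{\mathrm H}$ at the target $\varepsilon_0$, and $\nC\ge(1-1/L)n_{\mathrm H}$ at the target $2\varepsilon_0$. Moreover, $\ln(\min\{p,q\}/(2\varepsilon_0))=L$. Theorem~\ref{thm:small} now gives both bounds, the lower one being trivial when $\kappa(L)>1$.

For the second part, fix $n$. The tests form a convex weak-$*$ compact set, so the attainable pairs $(\alpha,\beta)$ form a compact convex set, which contains $(0,1)$ and $(1,0)$. By the separating hyperplane theorem, for $a,b>0$ there is a test with $\alpha\le a$ and $\beta\le b$ if and only if $p_e(n)\le pa+qb$ for all $p\in(0,1)$.

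This criterion and~\eqref{eq:rel} give $n_k'\le n^*(\rho,\sigma,\varepsilon,\delta)$. They also provide a test on $n_k'$ copies with $(1-\eta)\alpha\le\varepsilon$ and $(1-\eta)\beta\le\delta$. That test satisfies~\eqref{eq:hyp}. By~\eqref{eq:gain}, we have $p_e(n_k'+2\lceil n_k'/\ell\rceil)\le p\varepsilon+q\delta$ for all priors, and the criterion gives the upper bound.
\end{proof}

\section{Proof of Proposition~\ref{prop:opt}}\label{app:opt}

Write $|\theta\rangle=\cos\theta\,|0\rangle+\sin\theta\,|1\rangle$. For probabilities $w_i$ and angles $\theta_i\in[0,\pi)$, the states $\rho=\bigoplus_iw_i\proj0$ and $\sigma=\bigoplus_iw_i\proj{\theta_i}$ satisfy
\begin{equation}
Q_z(\rho\|\sigma)=\sum_iw_i\cos^{2j}\theta_i\quad(z\in\mathbb C^{2j}),\qquad\tfrac12\|\rho-\sigma\|_1=\sum_iw_i\sin\theta_i.
\end{equation}
Put $K=k+1$ and $b=\pi/(4K)$. For $0\le i<2K$, take $\theta_i=2ib$ in the first pair and $\theta_i=(2i+1)b$ in the second. In both, take $w_i=\frac12R_k(\cos^2\theta_i)$.

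For $0\le j\le k$, the function $R_k(\cos^2\theta)\cos^{2j}\theta$ is a trigonometric polynomial in $2\theta$ of degree less than $2K$. Its average over either grid is therefore its mean over $[0,\pi]$. For $j=0$ this mean is $1/K$, so both sets of weights sum to one. The cases $1\le j\le k$ show that the alternating traces coincide.

Let $\Delta_1$ and $\Delta_2$ be the two normalized trace distances. On the first grid, $\sin^2(K\theta_i)$ is $0$ for even $i$ and $1$ for odd $i$. On the second grid it is $1/2$. Hence
\begin{equation}
\Delta_2-\Delta_1=\frac1{2K^2}\sum_{i\text{ odd}}\left[\frac{\csc((2i-1)b)+\csc((2i+1)b)}2-\csc(2ib)\right].
\end{equation}
Both $\csc\theta$ and $\csc\theta-1/\theta$ are convex on $(0,\pi)$. So every bracket is nonnegative, and the one with $i=1$ is at least $\frac12(\frac1b+\frac1{3b})-\frac1{2b}=\frac1{6b}$. Thus $\Delta_2-\Delta_1\ge1/(3\pi K)$. The ratio of the errors is $(1-\Delta_1)/(1-\Delta_2)$, which proves the first part.

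For the second part, replace each pair by $(1-a)\oplus a\rho$ and $(1-a)\oplus a\sigma$, where $a\in(0,1)$ and the first summand is one-dimensional. The alternating traces become $1-a+aQ_z(\rho\|\sigma)$, so they still coincide. Let $e_j$ be the $j$-copy error of the original pair, with $e_0=1/2$. The $n$-copy error of the new pair is $\sum_j\binom nja^j(1-a)^{n-j}e_j$. As $a\to0$ and $na\to t$, this tends to
\begin{equation}
\Psi(t)\coloneqq e^{-t}\sum_{j\ge0}\frac{e_jt^j}{j!}.
\end{equation}
The function $\Psi$ decreases strictly from $1/2$ to $0$ on $[0,\infty)$, so $an^*\to\Psi^{-1}(\varepsilon)$. The two pairs give distinct entire functions $\Psi$, because their values of $e_1$ differ. These functions agree at only countably many points, which proves the claim.

\section{Proof of Corollary~\ref{cor:alg}}\label{app:alg}

Let $\eta=\gamma^2/(27\ell^2)$, $k=\lceil4/\eta\rceil$, and $\xi=\eta\varepsilon/4$. Implied constants in this appendix depend only on $k$.

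For $j\le k$, regard the integrand in~\eqref{eq:cj} as a function of $t_1,\dots,t_{2j-1}$. It is analytic in the tube $|\Im t_i|\le1/(8k^2)$, where all $\Re z_i$ lie in $[1/(4j),3/(4j)]$. By~\eqref{eq:holder} and~\eqref{eq:Wbound}, it is $O(\exp(-\frac\pi2\sum_i|\Re t_i|))$ there, uniformly in $n$, the priors, and the states. Shifting contours shows that its Fourier transform at frequency $\omega$ is $O(\exp(-\|\omega\|_1/(8k^2)))$.

For $\tau\ge1$, Poisson summation then shows that the Riemann sum with mesh $1/(8k^2\tau)$ differs from $c_j(n)$ by $O(e^{-\tau})$. Discarding the nodes with $\max_i|t_i|>\tau$ adds another $O(e^{-\tau})$. With $\tau=\ln(1/\xi)+O(1)$, and after taking real parts, we obtain a finite sum $\widetilde p(n)$ such that
\begin{equation}
|\widetilde p(n)-\widehat p_k(n)|\le\xi\qquad\text{for all }n.
\end{equation}
It has $O(\tau^{4k})$ terms, each of which requires one alternating trace of $d\times d$ matrices and one $n$th power.

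Call $n$ accepted if $\widetilde p(n)\le\varepsilon+\xi$. By~\eqref{eq:rel}, every $n\ge n^*$ is accepted. Double $n$ until it is accepted, and then bisect while keeping a rejected left endpoint and an accepted right endpoint. After $O(1+\ln n^*)$ evaluations, this produces an accepted $n$ such that either $n=1$ or $n-1$ is rejected. In both cases $n\le n^*$. Acceptance and~\eqref{eq:rel} give
\begin{equation}
(1-\eta/2)\,p_e(n)\le\varepsilon+2\xi=(1+\eta/2)\,\varepsilon.
\end{equation}
Hence $(1-\eta)p_e(n)\le\varepsilon$, and~\eqref{eq:implication} completes the proof.

\end{document}
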